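# A short proof of monotone convergence of Newton-like methods for $M$-matrix algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the coefficients of an algebraic Riccati equation form a nonsingular $M$-matrix or an irreducible singular $M$-matrix. C.-H. Guo proved that Newton's method, started from zero or another suitable matrix, increases to the minimal nonnegative solution even when derivatives from earlier steps are reused. His proof separates the critical and non-critical cases and depends on spectral information about the solution. We give a short proof that needs neither. One vector inequality shows that a coefficient of the Sylvester equation solved at each step remains a nonsingular $M$-matrix. Only textbook facts are assumed, and the existence of the minimal solution is obtained along the way. We also show that the upper bounds on the initial guess in Guo's theorem can be omitted.

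**Keywords** Algebraic Riccati equation · $M$-matrix · Minimal nonnegative solution · Newton–Shamanskii method · Monotone convergence

**Mathematics Subject Classification** 15A24 · 65F30 · 65H10

## 1 Introduction

This note concerns the equation

$$\mathcal R(X)=XCX-XD-AX+B=0 \tag{1}$$

for $X\in\mathbb R^{m\times n}$. The real matrices $A$ and $D$ are square, of orders $m$ and $n$. Unless stated otherwise, we assume that

$$K=\begin{bmatrix}D&-C\\-B&A\end{bmatrix} \tag{2}$$

is a nonsingular $M$-matrix or an irreducible singular $M$-matrix. Inequalities between matrices, strict or not, are meant entry by entry. A $Z$-matrix is a matrix of the form $sI-N$ with $N\ge0$. It is an $M$-matrix when $s$ is at least the spectral radius of $N$. In particular, $B,C\ge0$.

Equation (1) arises in transport theory and in fluid queues, where one wants its minimal nonnegative solution $S$; see [2]. Monotone convergence of Newton's method from $X_0=0$ was established in [3, 8] under a positivity assumption, which Guo and Higham [7] removed. Lin and Bao [10] treated the Newton–Shamanskii method for an equation from transport theory. Guo [5, Theorem 3] then proved the general result that is our subject. It allows nonzero initial guesses, and each step may use the derivative at any earlier iterate. His scheme of proof has since been applied to other equations, for instance in [9].

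The order arguments in these proofs are classical [11, Chapter 13]. The difficulty is to show that

$$I\otimes(A-XC)+(D-CX)^T\otimes I \tag{3}$$

is a nonsingular $M$-matrix at every iterate $X$, where $\otimes$ denotes the Kronecker product. In [5] this is done in two ways. In the non-critical case, (3) is compared with its value at $S$, which is a nonsingular $M$-matrix by the results on $A-SC$ and $D-CS$ in [3, 4, 7]. In the critical case (3) is singular at $S$, and the strict inequality $X<S$ is carried through the induction instead. Poloni [12] gives a concise treatment of Newton's method from zero for general quadratic vector equations, but it too works backwards from the solution. He first proves that the derivative there is an $M$-matrix, and he assumes that the solution is positive and that this derivative is irreducible or nonsingular.

We work forwards, and follow only one of the two matrices in (3). Lemma 2 shows that if $X\ge0$, $\mathcal R(X)\ge0$, and $A-XC$ is a nonsingular $M$-matrix, then the last property survives a Newton step. Its proof makes no reference to $S$, so the critical case needs no separate treatment. The whole of [5, Theorem 3] then follows by one induction.

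Some ingredients are borrowed. The bound $Xv_1\le v_2$ below was used for fixed-point iterations in [3, Theorem 3.1] and [6, Lemma 1]. Transposing (1) is a familiar device. It appears in [6], as does the special case of our identity (9) in which $X=S$ and $Kv=0$. What we believe to be new is inequality (10) and its use to pass nonsingularity from one iterate to the next.

## 2 Newton-like methods

Let $\mathcal L_X=-\mathcal R'_X$ be the negative of the Fréchet derivative of $\mathcal R$ at $X$, so that

$$\mathcal L_X(H)=(A-XC)H+H(D-CX). \tag{4}$$

We identify $\mathcal L_X$ with its matrix (3), which is a $Z$-matrix when $X\ge0$. Expanding (1) gives

$$\mathcal R(X+H)=\mathcal R(X)-\mathcal L_X(H)+HCH. \tag{5}$$

The modified Newton method of [5] is

$$X_{i+1}=X_i+\mathcal L_{X_{k_i}}^{-1}\mathcal R(X_i),\qquad 0\le k_i\le i,\quad i=0,1,\dots \tag{6}$$

The choice $k_i=i$ gives Newton's method. If the derivative is renewed once every $r+1$ steps, the iterates at which it is renewed form the Newton–Shamanskii sequence. For (1), the cases $r=1$ and $r=2$ are the Chebyshev method and the modified Chebyshev method of [5]. That paper also contains operation counts and numerical experiments.

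## 3 Monotone convergence

The facts we assume about $M$-matrices are all in [1, Chapter 6]. The first is a standard characterization.

**Theorem 1** *Each of the following conditions is necessary and sufficient for a $Z$-matrix $M$ to be a nonsingular $M$-matrix:*

- (a) *$M$ is invertible and $M^{-1}\ge0$;*
- (b) *there is a vector $x>0$ with $Mx>0$;*
- (c) *the spectrum of $M$ lies in the open right half-plane.*

The others concern $K$. Its proper principal submatrix $A$ is a nonsingular $M$-matrix, and $Kv\ge0$ for some $v>0$. Splitting $v$ into $v_1\in\mathbb R^n$ and $v_2\in\mathbb R^m$, we have

$$Dv_1\ge Cv_2,\qquad Av_2\ge Bv_1,\qquad v_1,v_2>0. \tag{7}$$

We record a well-known consequence of Theorem 1.

**Lemma 1** *Let $P$ and $Q$ be $Z$-matrices and let $M=I\otimes P+Q^T\otimes I$.*

- (a) *If $M$ is a nonsingular $M$-matrix, then so is at least one of $P$ and $Q$.*
- (b) *If $P$ is a nonsingular $M$-matrix and $Qx\ge0$ for some $x>0$, then $M$ is a nonsingular $M$-matrix.*

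*Proof* The eigenvalues of the $Z$-matrix $M$ are the sums of an eigenvalue of $P$ and an eigenvalue of $Q$, which gives (a). In (b), $(Q+\varepsilon I)x>0$ for all $\varepsilon>0$. So the eigenvalues of $Q$ have nonnegative real parts, and those of $M$ have positive real parts. $\square$

Call $X$ *admissible* if $X\ge0$, $\mathcal R(X)\ge0$, and $A-XC$ is a nonsingular $M$-matrix. The zero matrix is admissible. The next lemma is the main step.

**Lemma 2** *If $X$ is admissible, then*

- (a) *$Xv_1\le v_2$, and $\mathcal L_X$ is a nonsingular $M$-matrix;*
- (b) *$A-(X+H)C$ is a nonsingular $M$-matrix, where $H=\mathcal L_X^{-1}\mathcal R(X)$.*

*Proof* Put $P=A-XC$, $Q=D-CX$ and $w=v_2-Xv_1$. Multiplying out and using (7), we get

$$Qv_1-Cw=Dv_1-Cv_2\ge0, \tag{8}$$

$$Pw-\mathcal R(X)v_1=(Av_2-Bv_1)+X(Dv_1-Cv_2)\ge0. \tag{9}$$

Since $P^{-1}\ge0$, (9) gives $w\ge0$. Then $Qv_1\ge0$ by (8), and Lemma 1(b) completes the proof of (a).

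It follows that $H\ge0$. From $PH+HQ=\mathcal R(X)$, together with (9) and (8),

$$Pw\ \ge\ PHv_1+HQv_1\ \ge\ PHv_1+HCw.$$

Multiplication by $P^{-1}$ yields

$$(I-N)w\ge Hv_1,\qquad\text{where } N=P^{-1}HC\ge0. \tag{10}$$

The vector $Hv_1$ is positive except on the set $J$ of indices of the zero rows of $H$. We check that these rows of $N$ are zero too. For $j\in J$, row $j$ of $PH+HQ=\mathcal R(X)$ gives

$$\sum_{k\notin J}p_{jk}h_k\ge0,$$

where $h_k$ is row $k$ of $H$. In this sum $p_{jk}\le0$ and $0\ne h_k\ge0$, so $p_{jk}=0$ for all $k\notin J$. The space of vectors vanishing on $J$ is therefore invariant under $P$, and hence under $P^{-1}$. It contains the columns of $HC$, so it contains those of $N$.

Let $e$ be the vector of ones. For small $\varepsilon>0$, (10) now gives

$$(I-N)(w+\varepsilon e)\ \ge\ Hv_1+\varepsilon(e-Ne)\ >\ 0,$$

because $Hv_1$ is positive off $J$ and $Ne$ vanishes on $J$. By Theorem 1, $(I-N)^{-1}\ge0$. Thus the $Z$-matrix $A-(X+H)C=P(I-N)$ has a nonnegative inverse, which proves (b). $\square$

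We can now prove [5, Theorem 3]. The statement there also requires $X_0<S$ in the critical case, which we do not need.

**Theorem 2** *Let $K$ be a nonsingular $M$-matrix or an irreducible singular $M$-matrix. Then (1) has a minimal nonnegative solution $S$. Suppose that*

- (i) $\mathcal R(X_0)\ge0$,
- (ii) $0\le X_0\le S$,
- (iii) *$I\otimes(A-X_0C)+(D-CX_0)^T\otimes I$ is a nonsingular $M$-matrix.*

*Then, for every choice of indices $0\le k_i\le i$, the iteration (6) is well defined, $X_i\le X_{i+1}\le S$ for all $i\ge0$, and $X_i\to S$.*

*Proof* We prove the following claim: if $X_0\ge0$ satisfies (i) and (iii), then the iterates exist and increase to a solution $X_*$ of (1), and $X_*\le\Phi$ for every solution $\Phi\ge X_0$. This suffices. By Lemma 2(a) the claim applies to $X_0=0$, and then it shows that $S$ exists. For $X_0$ as in the theorem it gives $0\le X_*\le S$, so $X_*=S$.

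By (iii) and Lemma 1(a), one of $A-X_0C$ and $D-CX_0$ is a nonsingular $M$-matrix. Transposing (1) replaces $(A,B,C,D)$ by $(D^T,B^T,C^T,A^T)$, and $K$ by a matrix permutationally similar to $K^T$. It transposes all solutions and iterates, and exchanges the roles of $A-X_0C$ and $D-CX_0$. So we may assume that $X_0$ is admissible.

Suppose that $X_0\le\dots\le X_i$ are admissible. Write $X=X_i$ and $Z=X_{k_i}$. By Lemma 2(a), the matrices

$$G=\mathcal L_Z^{-1}\mathcal R(X),\qquad H=\mathcal L_X^{-1}\mathcal R(X)$$

exist and are nonnegative, so $X_{i+1}=X+G\ge X$. Since $Z\le X$, (4) gives

$$\mathcal L_X(G)\le\mathcal L_Z(G)=\mathcal R(X).$$

Hence $G\le H$, and $\mathcal R(X_{i+1})\ge0$ by (5). The $Z$-matrix $A-X_{i+1}C$ is entrywise at least $A-(X+H)C$, so it is a nonsingular $M$-matrix by Lemma 2(b) and Theorem 1(b). Thus $X_{i+1}$ is admissible. Moreover, if $\Phi\ge X$ solves (1), then by (5)

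$$\mathcal L_X(\Phi-X)=\mathcal R(X)+(\Phi-X)C(\Phi-X)\ge\mathcal R(X),$$

and so $\Phi\ge X+H\ge X_{i+1}$.

By induction, the iterates are admissible, increase, and stay below every solution $\Phi\ge X_0$. They are bounded because $X_iv_1\le v_2$ and $v_1>0$, so they converge to some $X_*$. The operators $\mathcal L_{X_{k_i}}$ are then uniformly bounded, and

$$\mathcal R(X_*)=\lim_{i\to\infty}\mathcal L_{X_{k_i}}(X_{i+1}-X_i)=0.$$

This proves the claim. $\square$

**Corollary 1** *Under the hypotheses of Theorem 2, and in particular for $X_0=0$, the Newton–Shamanskii iterates increase to $S$. This covers the Newton, Chebyshev and modified Chebyshev methods, and $r$ may vary from one renewal of the derivative to the next.*

*Proof* These iterates are a subsequence of (6) for a suitable choice of the $k_i$. $\square$

We close with two by-products. The first shows that an initial guess can be checked without knowing $S$.

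**Proposition 1** *In Theorem 2, condition (ii) can be replaced by $X_0\ge0$.*

*Proof* After transposing if necessary, we may assume that $X_0$ is admissible. The iterates started from zero are admissible and converge to $S$, so $Sv_1\le v_2$ by Lemma 2(a). Then $(D-CS)v_1\ge0$ by (7). Also

$$(A-X_0C)(S-X_0)+(S-X_0)(D-CS)=\mathcal R(X_0)-\mathcal R(S)\ge0.$$

Lemma 1(b) and Theorem 1(a) give $S-X_0\ge0$. $\square$

The second allows $K$ to be both singular and reducible.

**Proposition 2** *In place of the standing assumption, let $K$ be a $Z$-matrix with $Kv\ge0$ for some $v>0$, and let $A$ be a nonsingular $M$-matrix. Then, for $X_0=0$ and any indices $0\le k_i\le i$, the iteration (6) is well defined and increases to the minimal nonnegative solution of (1).*

*Proof* The zero matrix is admissible, so no transposition is needed. Lemma 2 and the rest of the proof of the claim in Theorem 2 use only (7) and the sign pattern of $K$. $\square$

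The existence of the minimal solution for such $K$ is known from [6]. There, convergence of Newton's method for reducible singular $K$ is obtained when zero is a simple eigenvalue of $\operatorname{diag}(I_n,-I_m)K$. Proposition 2 assumes instead that $A$ is nonsingular, and places no restriction on the multiplicity of that eigenvalue.

## 4 Conclusions

When $K$ is a nonsingular or an irreducible singular $M$-matrix, Guo's monotone convergence theorem follows from the fact that (6) preserves admissibility. The proof of this fact rests on inequality (10), and it is the same in the critical and non-critical cases. No prior knowledge of the minimal solution is required, either in the proof or in the conditions on the initial guess.
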